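\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Paid}{\mathcal{P}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\PiE}{\Pi^{\mathrm{E}}}
\newcommand{\Rtot}{R^{\mathrm{tot}}}
\newcommand{\Rlow}{R^{\mathrm{low}}}

\title{Optimal Reimbursement in Symmetric Clock Auctions\\ with Small Price Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
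When every round of an ascending auction costs the bidders a fee, the seller can promise to refund it. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o introduced the problem of choosing these refunds and solved a two-bidder example with binary signals. We solve it for any number of symmetric bidders with interdependent values and correlated continuous signals, in the limit as the price increment and the fee shrink in proportion. We assume monotone conditional values and a single-crossing condition, and we optimize over all anonymous history-dependent rules and all symmetric equilibria. The optimal revenue has an explicit formula, and one explicit rule attains it in every symmetric equilibrium. The rule pays nothing until two bidders remain, and then pays in full on a set of prices determined by the cross-ratio of their signals. If signals are affiliated, this set is empty: a dollar of reimbursement returns at most $1/(1+2\gamma)$ dollars, where $\gamma$ is the ratio of the fee to the increment. With negative dependence and any $\gamma<1/2$, reimbursement can multiply net revenue by an arbitrarily large factor. For independent regular signals, paying nothing remains optimal in the limit even against discriminatory rules and asymmetric equilibria.
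\end{abstract}

\medskip\noindent\textbf{Keywords:} clock auctions; bidder reimbursement; transaction fees; war of attrition; affiliation; cross-ratio.

\section{Introduction}

An ascending clock asks each bidder to confirm, at every price, that she is still in the auction. If a confirmation costs a network fee or a moment of attention, the auction becomes a war of attrition, and bidders leave below their values. A refund keeps them in longer, but the seller must then pay for every round that the refund covers.

Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o \citep{nelson} formulate this design problem. They solve it for two bidders with binary signals, four decision prices, and a small fee, within a class of sorting equilibria. The best schedule there refunds only the last decision. In their four-bidder experiment, however, partial refunds in the middle rounds do better. These findings leave the general question open:

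\begin{quote}
\emph{Which feature of an auction determines whether reimbursement is profitable, and what is the best rule when it is?}
\end{quote}

We answer this question for the symmetric interdependent-value model on a fine clock. The game is the finite clock of \citep{nelson}, with price increment $\Delta$ and fee $c=\gamma\Delta$, and we let $\Delta$ tend to zero. The deciding feature is the statistical dependence between the signals of the last two bidders.

The reason is a difference between two forecasts. A bidder on the margin of leaving accepts the fee only if her rival is likely enough to quit first. She assesses that chance knowing that her own signal \emph{equals} the marginal signal. The seller, who pays every stayer, knows only that a stayer's signal \emph{exceeds} it. The ratio $\theta$ of the two hazard rates is known as the cross-ratio. When $\theta$ is large, the marginal bidder is relatively optimistic, and fees do little to discourage her. When $\theta$ is small, fees depress the price by more than it would cost to refund them.

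\subsection{Our results}

Throughout, signals have a smooth positive symmetric density, conditional values are monotone, and a single-crossing condition holds (Assumptions~\ref{as:mono} and~\ref{as:sc}). Except in the last result below, rules are anonymous, refunds do not exceed the fee, and equilibria are symmetric.

\paragraph{The optimal rule.}
Theorem~\ref{thm:main} gives a formula for the optimal limiting revenue $\Pi^*$ with $n$ bidders. No history-dependent rule earns more than $\Pi^*+O(\Delta^{1/n})$ in any symmetric equilibrium. An explicit rule earns $\Pi^*-o(1)$ in every symmetric equilibrium. It pays nothing while three or more bidders are active, infers the departed bidders' signals from their exit times, and then refunds the full fee on a set of prices computed from one integral.

\paragraph{When reimbursement pays.}
In the limit, a dollar paid to the last two bidders raises the expected price by $1/(2\gamma+\bar\theta)$, where $\bar\theta$ is a weighted average of the cross-ratio over the remaining signals. Reimbursement is therefore profitable exactly when $\bar\theta<1-2\gamma$ somewhere (Theorem~\ref{thm:when}). This never happens under affiliation or when $\gamma\ge1/2$. For every $\gamma<1/2$, there are two-bidder private-value examples in which reimbursement multiplies net revenue by an arbitrarily large factor.

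\paragraph{Which rounds to reimburse.}
The optimal rule never pays at the highest prices. If the cross-ratio increases with the signal, the rule pays up to a threshold price and nothing afterward. In general it can have arbitrarily many separate payment windows (Section~\ref{sec:timing}). Thus the back-loading found in \citep{nelson} does not carry over to this setting.

\paragraph{Unrestricted rules.}
With independent regular signals, an unreimbursed fine clock earns the fraction $1/(1+2\gamma)$ of frictionless revenue. No rule earns more than this fraction in any equilibrium, even if it favors particular bidders or pays more than the fee (Theorem~\ref{thm:indep}).

\subsection{Related work}

The auction, the design problem, and the scaling $c=\gamma\Delta$ come from \citep{nelson}. Their Appendix~B obtains the unreimbursed limit $V/(1+2\gamma)$ for two bidders with a known common value $V$, without optimizing over rules. The gain from their back-loaded schedule is of the order of one fee, and it arises with discrete signals on a coarse clock, so it is consistent with our results. Gal, Landsberger, and Nemirovski \citep{gal} show that refunding a one-time entry cost can be profitable. Our seller instead chooses a payment at every history of a dynamic game.

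Our information model follows Milgrom and Weber \citep{mw82}, although we do not require affiliation. The closest antecedent of our result under affiliation is due to Krishna and Morgan \citep{km}. They show, under a single-crossing condition, that the war of attrition raises more revenue than the second-price auction. The comparison of hazard rates behind their result also drives ours, and Assumption~\ref{as:sc} is a pointwise strengthening of their condition. They compare static formats in which the seller collects the sunk bids. Here the fees are lost, and the seller chooses how much of them to absorb at each history. Chi, Murto, and V\"alim\"aki \citep{cmv} study all-pay auctions in which such single-crossing conditions can fail. The cross-ratio comes from survival analysis \citep{clayton,oakes}.

Bulow and Klemperer \citep{bk99} discovered that in a war of attrition for one prize, all but two players leave almost at once. They obtain this with independent private values, as a limit of continuous-time games in which departed players keep paying a vanishing share of the cost. We prove that the same sorting occurs in every symmetric equilibrium of the unreimbursed discrete clock, and we compute its speed. Our bound for independent signals uses the marginal-revenue method of \citep{myerson,bk96}.

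\subsection{Organization}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:rule} states the optimal rule. Section~\ref{sec:eq} describes equilibrium play under an arbitrary rule, which Section~\ref{sec:proof} uses to prove optimality. Section~\ref{sec:when} derives the consequences for the seller, and Section~\ref{sec:discussion} concludes. Two supporting proofs are in Appendix~\ref{app}.

\section{Model}\label{sec:model}

\subsection{The clock}

There are $n\ge2$ bidders and one object. The price in round $t=0,\dots,T$ is $p_t=t\Delta$, where $0<\Delta\le1$. In each round $t<T$, the active bidders simultaneously stay or exit. Exits are public and final. A lone stayer buys at $p_t$. If nobody stays, a uniformly chosen active bidder buys at $p_t$. Otherwise the stayers move to the next round. In round $T$ everyone must exit, so the same lottery applies.

Each stay costs the bidder $c=\gamma\Delta$, with $\gamma>0$ fixed, and the seller does not receive this fee. She commits in advance to a \emph{rule}, which specifies a refund in $[0,c]$ for each stay. A rule is \emph{anonymous} if the refund $r(h)$ depends only on the history $h=(m_0,\dots,m_t)$ of the numbers of active bidders. We write $k(h)=c-r(h)$ for the net cost of a stay, and $h'\prec h$ if $h'$ is a proper prefix of $h$.

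\subsection{Signals and values}

The signals $X=(X_1,\dots,X_n)$ have a symmetric, strictly positive $C^1$ density $f$ on $[0,1]^n$. A bidder with signal $x$ whose rivals have signals $y\in[0,1]^{n-1}$ has value $v(x,y)\in[0,p_T]$. The function $v$ is $C^1$, symmetric and nondecreasing in $y$, and satisfies $\partial_xv>0$. Bidders are risk neutral and do not discount.

For a box $B$, meaning a product of $n-1$ intervals of positive length, let
\[
w(x;B)=\E\bigl[v(X_1,X_{-1})\mid X_1=x,\ X_{-1}\in B\bigr].
\]
We maintain two assumptions.

\begin{assumption}[Monotone conditional values]\label{as:mono}
The value $w(x;B)$ is nondecreasing in each endpoint of $B$. For some $\kappa>0$ and every $B$, the function $w(x;B)-\kappa x$ is nondecreasing in $x$.
\end{assumption}

This holds for private values with any density. It also holds for any $v$ if signals are affiliated, that is, if $f$ is log-supermodular. Indeed, for affiliated variables, the expectation of a nondecreasing function conditional on a possibly degenerate box is nondecreasing in the endpoints \citep[Theorem~5]{mw82}. Apply this to $v-\kappa x$ with $\kappa=\min\partial_xv$.

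\begin{assumption}[Single crossing]\label{as:sc}
For all $y$ and $y'$, the function $x\mapsto v(x,y)f(x,y)/f(x,y')$ is strictly increasing.
\end{assumption}

A signal must move a bidder's value more than it moves her likelihood ratios. The condition is automatic under independence, and it allows dependence of either sign.

\subsection{Equilibrium and net revenue}

A \emph{plan} specifies an action at every history, so there are finitely many plans. A strategy maps signals measurably to lotteries over plans. An \emph{equilibrium} is a Bayes--Nash equilibrium. It is \emph{symmetric} if all bidders use the same strategy and their plans depend only on the numbers of active bidders. Statements about all symmetric equilibria therefore cover all symmetric perfect Bayesian equilibria.

The seller's expected net revenue is $\Pi=\E[P]-\Rtot$, where $P$ is the sale price and $\Rtot$ is the expected sum of all refunds. We write $\Rlow$ for the expected sum of refunds to the $n-2$ bidders with the lowest signals.

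Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n,f,v,\gamma$. They never depend on $\Delta$, the rule, or the equilibrium.

\section{The optimal reimbursement rule}\label{sec:rule}

\subsection{The cross-ratio and three revenue levels}

Fix the $n-2$ lowest signals $z\in[0,1)^{n-2}$, and let $\zeta$ be the largest of them. For $n=2$, the vector $z$ is empty and $\zeta=0$. The objects below depend on $z$, which we show as a subscript only when needed. For $x<1$, put
\begin{gather*}
u(x)=v(x,x,z),\qquad S(x)=\int_x^1\!\!\int_x^1f(s,y,z)\,dy\,ds,\qquad g(x)=-S'(x),\\
\lambda(x)=\frac{2f(x,x,z)}{g(x)},\qquad \theta(x)=\frac{\lambda(x)}{g(x)/(2S(x))}.
\end{gather*}
Here $u(x)$ is the price in the frictionless English auction when the second-highest signal is $x$ \citep{mw82}. The rival's hazard rate at $x$ is $\lambda(x)$ given that one's own signal equals $x$, and $g(x)/(2S(x))$ given that it exceeds $x$. Their ratio $\theta$ is the \emph{cross-ratio}. Uniformly in $z$,
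\begin{equation}\label{eq:orders}
S\asymp(1-x)^2,\qquad g\asymp1-x,\qquad\lambda\asymp(1-x)^{-1},\qquad\theta=1+O(1-x).
\end{equation}
On $[\zeta,1)$ define
\begin{gather}
D(s)=\exp\Bigl(-\frac1\gamma\int_\zeta^s\lambda\Bigr),\qquad
\Phi(s)=\int_s^1(1-2\gamma-\theta)\,gD\,dx,\qquad
\Phi^*(s)=\max_{s\le\tau\le1}\Phi(\tau),\label{eq:Phi}\\
\Psi^0(s)=\frac1{D(s)}\int_s^1gD\,dx,\qquad
\Psi^*(s)=\Psi^0(s)-\frac{\Phi^*(s)}{D(s)},\notag
\end{gather}
where $\Phi(1)=0$.

We use two conventions. First, $\avg F=\binom n2\int_{[0,1]^{n-2}}F(z)\,dz$, with $\avg F=F$ when $n=2$. Second, integrals without limits run over $[\zeta,1)$, and a nonnegative nondecreasing integrator is extended by zero to the left of $\zeta$. Thus $du$ has an atom $u(\zeta)$ at $\zeta$. The three revenue levels are
\begin{equation}\label{eq:levels}
\PiE=\avg{\int ug\,dx},\qquad
\Pi^0=\PiE-\avg{\int\Psi^0\,du},\qquad
\Pi^*=\PiE-\avg{\int\Psi^*\,du}.
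\end{equation}
The first is the frictionless English revenue. The other two will be the limiting revenues without reimbursement and with optimal reimbursement.

\subsection{The rule and the main theorem}

\paragraph{The paid prices.}
Let $\M_z=\{s\in[\zeta,1):\Phi(s)=\Phi^*(s)\}$. Define a price path $b^*$ by setting $b^*=u$ on $\M_z$ and solving
\begin{equation}\label{eq:ode}
\gamma\,(b^*)'=\lambda\,(u-b^*)
\end{equation}
on each component of $[\zeta,1)\setminus\M_z$. The initial value at the component's left endpoint $\alpha$ is $u(\alpha)$ if $\alpha\in\M_z$. Otherwise $\alpha=\zeta$, and the initial value is zero. Since $u$ is strictly increasing, $b^*$ is strictly increasing, right-continuous, and at most $u$. The \emph{paid prices} are
\[
\Paid_z=[0,u(1))\setminus b^*\bigl([\zeta,1)\setminus\M_z\bigr).
\]

\paragraph{Inferring the low signals.}
For $m\ge3$ and $z'\in[0,1]^{n-m}$, write $x^{[m]}$ for $m$ copies of $x$ and put
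\[
\nu_m(x;z')=\left(\frac{v(x^{[m]},z')\,f(x^{[m]},z')}{\int_{[x,1]^{m-1}}f(x,y,z')\,dy}\right)^{1/(m-1)}.
\]
Suppose the first $n-2$ exits occur in rounds $t_1\le\dots\le t_{n-2}$. Starting from $t_0=0$ and $\hat z_0=0$, define $\hat z=(\hat z_1,\dots,\hat z_{n-2})$ by
\begin{equation}\label{eq:decode}
\int_{\hat z_{i-1}}^{\hat z_i}\nu_m(x;\hat z_1,\dots,\hat z_{i-1})\,dx=c^{1/(m-1)}(t_i-t_{i-1}),\qquad m=n-i+1.
\end{equation}
The integrand is continuous, positive on $(0,1)$, and of order $(1-x)^{-1}$ near $1$. Hence there is a unique solution in $[0,1)^{n-2}$, and it depends continuously on the right-hand sides. The proposed rule is
\begin{equation}\label{eq:rule}
r^*(h)=\begin{cases}
0,&m_t\ge3,\\
\gamma\,\Leb\bigl(\Paid_{\hat z}\cap[p_t,p_{t+1}]\bigr),&m_t=2.
\end{cases}
\end{equation}
With two bidders, this is a schedule that depends only on the price.

\begin{theorem}[Optimal reimbursement]\label{thm:main}
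Fix $n\ge2$ and $\gamma>0$, and let Assumptions~\ref{as:mono} and~\ref{as:sc} hold.
\begin{enumerate}[label=(\roman*)]
\item Every anonymous rule has a symmetric equilibrium, and each of its symmetric equilibria satisfies
\[
\Pi\le\Pi^*-\Rlow+C\Delta^{1/n}.
\]
\item Under $r^*$, net revenue converges to $\Pi^*$ along every sequence of symmetric equilibria with $\Delta\to0$.
\item Without reimbursement, every symmetric equilibrium satisfies $|\Pi-\Pi^0|\le C\Delta^{1/n}$.
\end{enumerate}
\end{theorem}

\paragraph{Why the rule works.}
With three or more active bidders, a marginal bidder wins only if several rivals quit together. This is so unlikely that an unpaid fee drives out the low bidders before the price has moved appreciably. The seller learns their signals at almost no cost.

With two bidders, fees open a gap between the price and the frictionless price $u$. Left alone, a unit of this gap decays as $D$ does, and it costs the seller $\Psi^0(s)$ if it arises at marginal signal $s$. She can instead close it at once by paying both bidders while the price rises, at cost $2\gamma S(s)$. Choosing when to do so is a stopping problem with value $\Psi^*$ and stopping set $\M_z$. The next two sections justify this description for the finite game.

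\section{Equilibrium under an arbitrary rule}\label{sec:eq}

Fix an anonymous rule. A history is \emph{on path} if it has positive probability in the equilibrium under study.

\subsection{Cutoffs and marginal incentives}

\begin{lemma}[Cutoffs]\label{lem:cutoff}
A symmetric equilibrium exists. In any symmetric equilibrium, each on-path history $h$ has cutoffs $a(h)\le a^+(h)$ with the following properties, up to null sets. The active bidders have signals in $(a(h),1]$, and such a bidder exits at $h$ exactly when her signal is at most $a^+(h)$. At the root $a=0$, and $a(h')=a^+(h)$ for each child $h'$ of $h$.
\end{lemma}

\begin{proof}
Existence is proved in Appendix~\ref{app:exist}. For the cutoffs, use induction along the history. If exit at $h$ has probability zero, take $a^+=a$. In round $T$, take $a^+=1$.

Otherwise, consider a plan that reaches $h$ and stays there. Its advantage over exiting at $h$, for a bidder with signal $x$, is a positive multiple of
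\[
H(x)=\int f(x,y)\bigl[A_1(y)v(x,y)-A_2(y)\bigr]\,dy.
\]
Here $A_1\ge0$ is the added probability of winning, and $A_2\ge0$ is the added expected outlay on the price and net costs. The function $A_1$ is positive on a set of positive measure, because all active rivals may exit at $h$.

Take $x'>x$ and let $\ell=\max_yf(x',y)/f(x,y)$. For every $y$ we have $f(x',y)\le\ell f(x,y)$, and Assumption~\ref{as:sc} gives $v(x',y)f(x',y)>\ell\,v(x,y)f(x,y)$. Hence $H(x')>\ell H(x)$. If staying at $h$ is optimal for $x$, exiting there is therefore strictly suboptimal for every $x'>x$.
\end{proof}

From now on, fix a symmetric equilibrium and consider only on-path histories. A single deviator cannot remain active at any other history. If $a^+<1$, her stay is consistent with equilibrium, and if $a^+=1$, it ends the auction.

Call $h$ \emph{quiet} if $a^+=a$, and an \emph{exit history} otherwise. Consider an exit history with $m$ active bidders and price $p$. Its \emph{cell} is $(a,a^+]$, with width $\varepsilon=a^+-a$ and relative width $\eta=\varepsilon/(1-a)$. Let $B(h)$ be the box that places each active rival in this cell and each departed rival in the cell where she left. Put
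\[
G^-=w(a;B(h))-p,\qquad G^+=w(a^+;B(h))-p.
\]
Let $\pi^-$ and $\pi^+$ be the probabilities that all active rivals exit at $h$, given $h$ and own signal $a$ or $a^+$, respectively. Since $f$ is bounded above and below, $\pi^\pm\asymp\eta^{m-1}$, and the probability that some rival exits is $O(\eta)$. If an exit history $h'$ is a child of an exit history $h$, Assumption~\ref{as:mono} gives
\begin{equation}\label{eq:child}
G^-(h')\ge G^+(h)-\Delta.
\end{equation}
For any $h$, let $V(h)$ be the best continuation payoff of signal $a(h)$. Let $\bar h$ be the first exit history at or after $h$. It is unique, since nobody leaves in a quiet round.

\begin{lemma}[Marginal incentives]\label{lem:local}
Let $h$ have $m$ active bidders.
\begin{enumerate}[label=(\roman*)]
\item $V(h)=\pi^-(\bar h)G^-(\bar h)/m-\sum_{h\preceq h'\prec\bar h}k(h')$. If $h$ is quiet, then $V(h)\ge0$.
\item If $h$ is an exit history with $a^+<1$, then
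\[
k(h)=\Bigl(1-\frac1m\Bigr)\pi^+G^++\sum_{h'}Q(h')V(h'),
\]
where $Q(h')$ is the probability of the child $h'$ when a bidder with signal $a^+$ stays.
\item If $h$ is an exit history with $G^+\ge\Delta$, then $(1-1/m)\pi^+G^+\le k(h)$.
\item We have $\pi^\pm G^\pm\le C\Delta$ at all exit histories, and $V\le C\Delta$ at all histories.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many cutoffs, and the payoff of a plan is continuous in the signal. The plans used just below and just above a cutoff are therefore optimal at the cutoff itself.

Signals just above $a(h)$ stay until $\bar h$ and exit there, which gives the formula in (i). Exiting at a quiet history gives zero, which proves the inequality. In (ii), signal $a^+$ is indifferent between exiting, worth $\pi^+G^+/m$, and staying, worth $\pi^+G^++\sum QV-k$.

In (iii), the round is not $T$, because $v\le p_T$. Exit is optimal for signal $a^+$. She could instead stay once and then exit. By \eqref{eq:child}, the next round's lottery has nonnegative value, so $\pi^+G^+/m\ge\pi^+G^+-k$.

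Part (iii) implies $\pi^+G^+\le\max\{1,2\gamma\}\Delta$. The rest of (iv) follows from $G^-\le G^+$, $\pi^-\asymp\pi^+$, and (i).
\end{proof}

\subsection{No rule can sustain pooling}

The next lemma shows that all cells are narrow. It holds even at rare histories, where a bidder might accept a loss because she expected to gain at other histories.

\begin{lemma}[Narrow cells]\label{lem:mesh}
There is $\delta=C\Delta^{1/n}\ge\Delta$ such that every exit history has $\varepsilon\le\delta$ and $G^-\ge-C\delta$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:mono} and Lemma~\ref{lem:local}(iv) give $G^-\le G^+-\kappa\varepsilon\le C\Delta/\varepsilon^{n-1}-\kappa\varepsilon$. Taking $\delta_0$ to be a large constant multiple of $\Delta^{1/n}$, we obtain
\begin{equation}\label{eq:wide}
\varepsilon>\delta_0\quad\Longrightarrow\quad G^-\le-\kappa\varepsilon/2<-\Delta.
\end{equation}
Fix an exit history $h$ with lower cutoff $a$ and price $p$. Let $\mu$ be the largest cell width before $h$, or zero if there is no earlier cell. We make two claims: $G^-(h)\ge-C(\mu+\delta_0)$, and $\varepsilon(h)\le\delta_0$ unless somebody left in the preceding round.

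If $h$ is the root, then $G^-(h)\ge0$ because $p=0$. If its parent is quiet, then $G^-(h)\ge0$ by Lemma~\ref{lem:local}(i). If its parent $h_0$ is an exit history with $G^+(h_0)\ge0$, then $G^-(h)\ge-\Delta$ by \eqref{eq:child}. In these cases \eqref{eq:wide} gives both claims.

It remains to consider $G^+(h_0)<0$. Since $k(h_0)\ge0$, Lemma~\ref{lem:local}(ii) provides a child $h'$ of $h_0$ with $V(h')>0$. Let $h_1$ be the first exit history at or after $h'$. Then $G^-(h_1)>0$, so
\[
\varepsilon(h_1)\le\delta_0\qquad\text{and}\qquad w(a;B(h_1))>p.
\]
The boxes $B(h_0)$ and $B(h_1)$ lie in a common cube of side $\mu+\delta_0$. Since $v$ is Lipschitz,
\[
w(a;B(h))\ge w(a;B(h_0))\ge p-C(\mu+\delta_0),
\]
which is the first claim. Suppose that nobody left between $h_0$ and $h$, and that $\varepsilon(h)>\delta_0$. Every endpoint of $B(h)$ is then at least the corresponding endpoint of $B(h_1)$. Hence $G^-(h)>0$, contradicting \eqref{eq:wide}. This proves the second claim.

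Along any path, at most $n-2$ cells can thus be wider than $\delta_0$. By \eqref{eq:wide} and the first claim, each has width at most $C(\mu+\delta_0)$. Induction over these cells bounds all widths by $C\delta_0$. The first claim then bounds $G^-$.
\end{proof}

\subsection{How much cost the bidders bear}

Fix $z\in(0,1)^{n-2}$. The \emph{$z$-path} is the play in which two bidders have signal $1$ and the others have signals $z$. Let $h_1,\dots,h_J$ be its exit histories. Their cells $(a_{j-1},a_j]$ partition $(0,1]$. For $x\in(a_{j-1},a_j]$, put
\[
b(x)=\text{price at }h_j,\qquad R(x)=\sum_{h\prec h_j}r(h),\qquad K(x)=\sum_{h\prec h_j}k(h)=\gamma b(x)-R(x).
\]
If the lowest signals are $z$ and the second-highest signal is $x>\zeta$, play follows the $z$-path and ends at price $b(x)$. Each of the two highest bidders collects $R(x)$, and the winner may collect one further refund. Therefore
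\begin{equation}\label{eq:account}
\Pi=\PiE-\avg{L(b,R)}-\Rlow+O(\Delta),\qquad L(b,R):=\int(u-b+2R)\,g\,dx.
\end{equation}

\begin{lemma}[Cost balance]\label{lem:cost}
For $\zeta<x<1$, we have $b(x)\le u(x)+C\delta$ and
\begin{equation}\label{eq:balance}
\Bigl|K(x)-\int_\zeta^x\lambda\,(u-b)\,dy\Bigr|\le\frac{C\delta}{1-x}.
\end{equation}
\end{lemma}

\begin{proof}
If $x$ lies in cell $j$, then $(x,z)\in B(h_j)$ up to the order of coordinates. Thus $G^-(h_j)=u(x)-b(x)+O(\delta)$, and Lemma~\ref{lem:mesh} gives the first bound. In particular, $b$, $K$, and $R$ are uniformly bounded.

Write $d=u-b$. Let $K_j$ be the value of $K$ on cell $j$, and let $q_j$ be the net cost of the quiet rounds immediately before $h_j$. Thus $K_1=q_1$ and $K_{j+1}-K_j=k(h_j)+q_{j+1}$. Let cell $j_0$ contain $\zeta$, with $j_0=0$ if $n=2$. At least three bidders are active at $h_j$ when $j\le j_0$, and exactly two are active when $j>j_0$. In the first two steps, assume $x\le1-2\delta$.

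\paragraph{Step 1: bidders bear little cost before two remain.}
Lemma~\ref{lem:local}(i) gives $q_j\le C\eta_j^2$ for $j\le j_0$, and $q_{j_0+1}\le C\eta_{j_0+1}$. Somebody leaves the $z$-path at no more than $n-2$ of the histories $h_1,\dots,h_{j_0}$, and these include $h_{j_0}$. At these histories we use $k\le c$. At the others, Lemma~\ref{lem:local}(ii) gives
\[
k(h_j)\le C\bigl(\eta_j^2+\eta_j\Delta+\eta_{j+1}^2\bigr).
\]
The first term bounds $\pi^+G^+$. The second bounds the children in which a rival has left, by part (iv) of that lemma. The third bounds the remaining child, by part (i). Now
\[
\sum_{j\le j_0}(\eta_j^2+\eta_j\Delta)\le2\delta\int_0^{a_{j_0}}\frac{dy}{(1-y)^2}\le\frac{2\delta}{1-a_{j_0}},
\]
and $1-a_{j_0}\ge(1-x)/2$. Hence $K_{j_0+1}\le C\delta/(1-x)$.

\paragraph{Step 2: sum the two-bidder indifference conditions.}
Let $x$ lie in cell $i$, and take $j_0<j<i$. The history $h_j$ has a single child, with $Q=1-\pi^+(h_j)$. Parts (i) and (ii) of Lemma~\ref{lem:local} rearrange to
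\begin{equation}\label{eq:two}
K_{j+1}-K_j=\frac{\pi^+(h_j)}{Q}\Bigl(\frac{G^+(h_j)}2-k(h_j)\Bigr)+\pi^-(h_{j+1})\frac{G^-(h_{j+1})}2.
\end{equation}
Let $Z$ be the product of the departed bidders' cells, and put
\[
\varphi(y)=\frac{\int_Zf(a_j,y,z')\,dz'}{\int_Z\int_{a_j}^1f(a_j,y',z')\,dy'\,dz'}.
\]
The integrals of $\varphi$ over cells $j$ and $j+1$ are $\pi^+(h_j)/Q$ and $\pi^-(h_{j+1})$. On these cells, $|y-a_j|\le\delta\le(1-a_j)/2$. Since $f$ is Lipschitz and bounded below, $\varphi(y)=\lambda(y)+O(\delta/(1-y)^2)$. Also $k=O(\delta)$, and each $G^\pm$ in \eqref{eq:two} equals $d(y)+O(\delta)$ on its own cell. Therefore
\[
K_{j+1}-K_j=\frac12\int_{a_{j-1}}^{a_{j+1}}\Bigl[\lambda(y)d(y)+O\Bigl(\frac{\delta}{(1-y)^2}\Bigr)\Bigr]dy.
\]
Sum over $j_0<j<i$. The errors total $O(\delta/(1-x))$. The main terms agree with $\int_\zeta^x\lambda d$ except on cells $j_0$, $j_0+1$, and $i$, each of which contributes $O(\delta/(1-x))$. Together with Step~1, this proves \eqref{eq:balance}, including when the sum is empty.

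\paragraph{Step 3: signals near the top.}
Let $x>1-2\delta$ and $x_0=\max\{\zeta,1-2\delta\}$. Since $K$ is bounded, the case already proved shows that $\int_\zeta^{x_0}\lambda d$ is bounded. By \eqref{eq:orders}, $|\int_{x_0}^x\lambda d|\le C\log(2\delta/(1-x))$. All terms in \eqref{eq:balance} are therefore $O(\delta/(1-x))$.
\end{proof}

The last lemma shows that the inference \eqref{eq:decode} is correct whichever symmetric equilibrium is played. Its proof is in Appendix~\ref{app:speed}.

\begin{lemma}[Exit times reveal signals]\label{lem:speed}
Let $n\ge3$ and fix $0<z_1<\dots<z_{n-2}<1$. Take any sequence of symmetric equilibria with $\Delta\to0$, under anonymous rules that pay nothing while three or more bidders are active. Then $\hat z\to z$ on the $z$-path.
\end{lemma}

\section{Proof of optimality}\label{sec:proof}

We first turn the cost balance into a revenue identity. One choice of multiplier in this identity evaluates the unreimbursed auction, and another bounds every rule. We then show that $b^*$ attains the bound and that $r^*$ induces it.

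\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is part of Lemma~\ref{lem:cutoff}.

\paragraph{Step 1: a revenue identity.}
Let $\Psi$ be absolutely continuous, with $\Psi(1-)=0$ and $|\Psi'(x)|\le C(1-x)$. Fubini's theorem gives $\int\Psi\,dF=-\int\Psi'F\,dx$ for $F=u$ and $F=R$. Write $d=u-b$, so that $u=d+(K+R)/\gamma$. By \eqref{eq:balance} and Fubini's theorem again, $-\int\Psi'K\,dx=\int\Psi\lambda d\,dx+O(\delta)$. Hence
\[
\int\Psi\,du=\int\Bigl(\frac{\lambda\Psi}\gamma-\Psi'\Bigr)d\,dx+\frac1\gamma\int\Psi\,dR+O(\delta).
\]
Since $\int Rg\,dx=\int S\,dR$, we obtain
\begin{equation}\label{eq:identity}
L(b,R)=\int\Psi\,du+\int\Bigl(g+\Psi'-\frac{\lambda\Psi}\gamma\Bigr)(u-b)\,dx+\int\Bigl(2S-\frac\Psi\gamma\Bigr)dR+O(\delta).
\end{equation}
The error vanishes for any bounded nonnegative nondecreasing pair $(b,R)$ that satisfies the cost balance exactly.

\paragraph{Step 2: the two multipliers.}
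Because $2\lambda S=\theta g$, we have $(2\gamma DS)'=-(2\gamma+\theta)gD$. Integration gives
\begin{equation}\label{eq:DS}
2\gamma D(s)S(s)=\int_s^1(2\gamma+\theta)\,gD\,dx,\qquad\text{so}\qquad\Phi=D\,(\Psi^0-2\gamma S).
\end{equation}
For $s<s'$, definition \eqref{eq:Phi} gives $0\le\Phi^*(s)-\Phi^*(s')\le\int_s^{s'}gD$. It follows that $\Phi^*$ is Lipschitz and $0\le\Psi^*\le\Psi^0\le S$. Moreover, almost everywhere,
\begin{equation}\label{eq:signs}
g+(\Psi^0)'-\frac{\lambda\Psi^0}\gamma=0,\qquad
g+(\Psi^*)'-\frac{\lambda\Psi^*}\gamma=-\frac{(\Phi^*)'}D\in[0,g].
\end{equation}
By \eqref{eq:orders}, both multipliers meet the conditions of Step~1. Finally, \eqref{eq:DS} gives
\begin{equation}\label{eq:obstacle}
2S-\frac{\Psi^*}\gamma=\frac{\Phi^*-\Phi}{\gamma D}\ge0,\qquad\text{with equality exactly on }\M_z.
\end{equation}

Without reimbursement, $R=0$, and \eqref{eq:identity} with $\Psi^0$ gives $L=\int\Psi^0\,du+O(\delta)$. Equation \eqref{eq:account} then proves (iii). Under any rule, $u-b\ge-C\delta$ and $dR\ge0$. Thus \eqref{eq:identity}, \eqref{eq:signs}, and \eqref{eq:obstacle} give $L\ge\int\Psi^*\,du-C\delta$. This proves (i).

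\paragraph{Step 3: the path $b^*$ attains the bound.}
Let $N_z(p)=\gamma\,\Leb([0,p]\setminus\Paid_z)$ be the net cost of staying up to price $p$ when the prices in $\Paid_z$ are paid. This function is nondecreasing and $\gamma$-Lipschitz. Since $b^*$ is strictly increasing, solves \eqref{eq:ode} off $\M_z$, and equals $u$ on $\M_z$,
\begin{equation}\label{eq:exact}
N_z(b^*(x))=\int_{[\zeta,x]\setminus\M_z}\gamma\,(b^*)'\,dy=\int_\zeta^x\lambda\,(u-b^*)\,dy.
\end{equation}
Put $R^*=\gamma b^*-N_z(b^*)$. Then $R^*$ is nondecreasing, and $(b^*,R^*)$ satisfies the cost balance exactly.

Apply \eqref{eq:identity} with $\Psi^*$. The second integral vanishes, because $\Phi^*$ is locally constant off $\M_z$ and $b^*=u$ on $\M_z$. The function $R^*$ is constant on each component of the complement of $\M_z$, and $R^*(\zeta)=0$ if $\zeta\notin\M_z$. So $dR^*$ is carried by $\M_z$, and the third integral vanishes by \eqref{eq:obstacle}. Therefore
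\[
L(b^*,R^*)=\int\Psi^*\,du=:L^*(z).
\]
The function $L^*$ is continuous on $[0,1)^{n-2}$, because $\Psi^*$, $u$, and $u'$ are bounded and jointly continuous in $z$ and the signal.

\paragraph{Step 4: every symmetric equilibrium under $r^*$ attains the bound.}
Under $r^*$ we have $\Rlow=0$. By \eqref{eq:account}, symmetry, and dominated convergence, it suffices to prove $L(b,R)\to L^*(z)$ for each $z$ with $0<z_1<\dots<z_{n-2}<1$.

Lemma~\ref{lem:speed} gives $\hat z\to z$. Letting $x\downarrow\zeta$ in \eqref{eq:balance} shows that the net cost incurred before two bidders remain tends to zero. Those rounds are unpaid, so the price reached in them also tends to zero. By \eqref{eq:rule},
\[
K(x)=N_{\hat z}(b(x))+o(1)\qquad\text{uniformly for }x>\zeta.
\]
Extend $b^*_{\hat z}$ by zero to the left of its domain. By the theorems of Helly and Arzel\`a--Ascoli, every subsequence has a further subsequence on which $b\to b_1$ and $b^*_{\hat z}\to b_2$ pointwise, and $N_{\hat z}\to N$ locally uniformly. The limit $N$ is nondecreasing. Passing to the limit in \eqref{eq:balance}, and in \eqref{eq:exact} at $\hat z$, gives
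\[
N(b_i(x))=\int_\zeta^x\lambda\,(u-b_i)\,dy\qquad(\zeta<x<1,\ i=1,2).
\]
The difference $E=N(b_1)-N(b_2)$ is locally Lipschitz, with $E(\zeta+)=0$ and $E'=-\lambda(b_1-b_2)$ almost everywhere. Monotonicity of $N$ implies $EE'\le0$. Hence $E=0$, and $b_1=b_2$ almost everywhere.

Along this subsequence, both $L(b,R)$ and, by Step~3, $L^*(\hat z)$ converge to
\[
\int\bigl(u-b_1+2\gamma b_1-2N(b_1)\bigr)g\,dx.
\]
Since $L^*(\hat z)\to L^*(z)$, we conclude that $L(b,R)\to L^*(z)$. This proves (ii).
\end{proof}

\section{When and where reimbursement pays}\label{sec:when}

\subsection{The return on a dollar}

Define the average cross-ratio above $s$ by
\[
\bar\theta(s)=\frac{\int_s^1\theta\,gD\,dx}{\int_s^1gD\,dx}.
\]
Equation \eqref{eq:DS} says that $\Psi^0=2\gamma S/(2\gamma+\bar\theta)$. Using this multiplier in \eqref{eq:identity} gives, for every anonymous rule and every symmetric equilibrium,
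\begin{equation}\label{eq:return}
\E[P]=\Pi^0+\avg{\int\frac{2S\,dR}{2\gamma+\bar\theta}}+O(\Delta^{1/n}).
\end{equation}
The measure $2S\,dR$ records expected spending on the two highest bidders. So a dollar spent on them at marginal signal $s$ returns $1/(2\gamma+\bar\theta(s))$, and a dollar spent on anyone else returns nothing.

\begin{theorem}[When reimbursement is profitable]\label{thm:when}
Let Assumptions~\ref{as:mono} and~\ref{as:sc} hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\Pi^*>\Pi^0$ if and only if $\bar\theta_z(s)<1-2\gamma$ for some $z$ and some $s\in[\zeta,1)$. In particular, $\Pi^*=\Pi^0$ whenever $\gamma\ge1/2$.
\item If signals are affiliated, then $\Pi^*=\Pi^0$, and every symmetric equilibrium of every anonymous rule satisfies
\[
\Pi\le\Pi^0-\frac{2\gamma}{1+2\gamma}\,\Rtot+C\Delta^{1/n}.
\]
\item For each $\gamma\in(0,1/2)$, the ratio $\Pi^*/\Pi^0$ is unbounded over two-bidder private-value environments that satisfy the assumptions.
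\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:levels}, $\Pi^*-\Pi^0=\avg{\int(\Phi^*/D)\,du}$. The function $\Phi$ has the sign of $1-2\gamma-\bar\theta$. If it is never positive, then $\Phi^*=0$. If it is positive somewhere, continuity makes $\Phi^*$ positive on an open set of pairs $(z,s)$. Since $u'>0$, this proves (i).

Under affiliation, $f(x,x,z)f(s,y,z)\ge f(s,x,z)f(x,y,z)$ for $s,y\ge x$. Integrating over $s$ and $y$ gives $\theta\ge1$. Part (ii) follows from (i), \eqref{eq:return}, and $\avg{\int2S\,dR}\le\Rtot$.

For (iii), let $\beta>0$ and take
\begin{equation}\label{eq:example}
v(x,y)=e^{\beta x},\qquad f(x,y)\propto e^{-\beta x}+e^{-\beta y}.
\end{equation}
Values are private, so Assumption~\ref{as:mono} holds. The function in Assumption~\ref{as:sc} is $(1+e^{\beta(x-y)})/(e^{-\beta x}+e^{-\beta y'})$, which strictly increases in $x$. Omit the normalizing constant of $f$, which cancels in the ratio. With $\rho(x)=(1-e^{-\beta(1-x)})/(\beta(1-x))\in(0,1)$, direct integration gives
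\[
ug=2(1-x)(1+\rho),\qquad\lambda=\frac2{(1-x)(1+\rho)},\qquad\theta=\frac{4\rho}{(1+\rho)^2}.
\]
Let $b^0$ solve \eqref{eq:ode} on $[0,1)$ with $b^0(0)=0$. The exact form of \eqref{eq:identity} gives $\Pi^0=\int b^0g$. Moreover,
\[
b^0(x)\le\frac1\gamma\int_0^x\lambda u\le\frac{2u(x)}{\gamma\beta(1-x)}.
\]
Hence $\int b^0g\le8/(\gamma\beta)$, while $\int ug\ge1$. Since $\Psi^*\le2\gamma S$, we have $\Pi^*\ge(1-2\gamma)\PiE$. Therefore $\Pi^*/\Pi^0\ge\gamma(1-2\gamma)\beta/8$, which is unbounded in $\beta$.
\end{proof}

\subsection{The timing of payments}\label{sec:timing}

\begin{proposition}[Shape of the optimal schedule]\label{prop:timing}
The rule $r^*$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $\M_z\subseteq\{\theta_z\le1-2\gamma\}$. There is $\xi>0$, independent of $z$, such that $\Paid_z$ contains no price above $u_z(1-\xi)$.
\item If $\theta_z$ is nondecreasing, then $\Paid_z$ is empty or equals $[0,u_z(s^*)]$, where $\bar\theta_z(s^*)=1-2\gamma$.
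\item Each compact subset of $\{s\in[\zeta,1):\theta_z(s)<1\}$ lies in $\M_z$ for all sufficiently small $\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
At $s\in\M_z$ we have $\Phi'(s)\le0$, so $\theta(s)\le1-2\gamma$. By \eqref{eq:orders}, this fails on a uniform interval $(1-\xi,1)$. On the last component of the complement of $\M_z$, equation \eqref{eq:ode} and $D(1-)=0$ give $b^*(1-)=u(1)$. Thus $\Paid_z\subseteq[0,u(\max\M_z)]$, and $\Paid_z$ is empty if $\M_z$ is empty. This proves (i).

In (ii), $\Phi$ is first nonincreasing and then nondecreasing, and it increases strictly to zero near $1$. Hence $\M_z=\{s<1:\Phi(s)\ge0\}$. This set is empty or is an interval $[\zeta,s^*]$ with $\Phi(s^*)=0$.

For (iii), choose $\xi>0$ such that $s+\xi\le1-\xi$ and $(1-2\gamma-\theta)g\ge\xi$ on $[s,s+\xi]$, for all $s$ in the compact set and all small $\gamma$. On these intervals $\lambda$ lies between two positive constants. The integral of $(1-2\gamma-\theta)gD/D(s)$ over $[s,s+\xi]$ is therefore at least a constant times $\gamma$. The integral of its absolute value over $[s+\xi,1]$ is exponentially small in $1/\gamma$. Thus $\Phi(s)\ge\Phi(\tau)$ for all $\tau\ge s$.
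\end{proof}

In example \eqref{eq:example}, $\theta$ is increasing, so the seller pays from the opening up to a threshold price, if she pays at all. For a contrasting example, take $v=e^{3\omega x}$ and $f\propto2+\sin(\omega(x+y))$. Both assumptions hold, since values are private and $|\partial_x\log f|\le\omega$. On $[0,1/2]$ we have $\theta(x)=1+\frac12\sin(2\omega x)+O(1/\omega)$ as $\omega\to\infty$. Take $\omega$ large and then $\gamma$ small. By parts (i) and (iii), the optimal schedule has as many separate payment windows as we wish.

\subsection{Unrestricted rules with independent signals}

Suppose signals are independent with distribution function $F$. Assumptions~\ref{as:mono} and~\ref{as:sc} then hold. Bidder $i$'s marginal revenue is
\[
\psi_i=v(X_i,X_{-i})-\frac{1-F(X_i)}{F'(X_i)}\,\partial_xv(X_i,X_{-i}).
\]
Following \citep{bk96}, call the environment \emph{regular} if the bidder with the highest signal has the highest marginal revenue. This covers private values with nondecreasing virtual values. It also covers the wallet game $v=\sum_jX_j$ with a nondecreasing hazard rate.

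\begin{theorem}[Independent regular signals]\label{thm:indep}
Let signals be independent and the environment regular. Allow any nonnegative refunds, which may exceed $c$ and may depend on identities. For every $\Delta$, every equilibrium, symmetric or not, satisfies
\[
\Pi\le\frac{\PiE-2\gamma\Rtot}{1+2\gamma}.
\]
Without reimbursement, every symmetric equilibrium satisfies $\Pi\ge\PiE/(1+2\gamma)-C\Delta^{1/n}$.
\end{theorem}

\begin{proof}
Let $\chi_i$ indicate that bidder $i$ wins, and let $U_i(x)$ be her interim equilibrium payoff. This payoff is the maximum of finitely many $C^1$ functions, one per plan. By independence, $U_i'(x)=\E[\chi_i\,\partial_xv\mid X_i=x]$ almost everywhere. Also $U_i(0)\ge0$, because she can exit at price zero. Integrating by parts and subtracting the bidders' payoffs from total surplus gives
\[
\Pi+\E[\text{total fees}]\le\E\sum_i\chi_i\psi_i\le\E\max_i\psi_i=\PiE.
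\]
The last equality uses regularity and $\int_y^1\psi_i\,dF(x_i)=(1-F(y))\,v(y,X_{-i})$, with $y$ the highest rival signal. Each price increment requires at least two stays, so total fees are at least $2\gamma P$. Since $\E[P]=\Pi+\Rtot$, the upper bound follows.

Under independence $\theta=1$, so $\Psi^0=2\gamma S/(1+2\gamma)$ and $\Pi^0=\PiE/(1+2\gamma)$. Theorem~\ref{thm:main}(iii) gives the lower bound.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

On a fine clock, a fee plays two roles. It removes the weakest bidders quickly while revealing their signals, and the seller should leave this process alone. It also holds down the price in the final contest, and the seller should offset this only where the two remaining signals are sufficiently negatively dependent. Equation \eqref{eq:return} evaluates every anonymous rule in these terms.

The results have limits. They concern continuous signals and a fee proportional to a small increment. The constants depend on the environment, and we give no convergence rate for $r^*$. With correlated signals, we have not optimized over discriminatory rules or asymmetric equilibria. Assumption~\ref{as:sc} enters the equilibrium analysis only through Lemma~\ref{lem:cutoff}. Without it, the revenue statements remain valid for every symmetric equilibrium in cutoff strategies, but we do not show that one exists.

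\begin{thebibliography}{99}
\bibitem{bk96} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86(1):180--194, 1996.
\bibitem{bk99} J.~Bulow and P.~Klemperer. The generalized war of attrition. \emph{American Economic Review}, 89(1):175--189, 1999.
\bibitem{cmv} C.~K. Chi, P.~Murto, and J.~V\"alim\"aki. All-pay auctions with affiliated binary signals. \emph{Journal of Economic Theory}, 179:99--130, 2019.
\bibitem{clayton} D.~G. Clayton. A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. \emph{Biometrika}, 65(1):141--151, 1978.
\bibitem{gal} S.~Gal, M.~Landsberger, and A.~Nemirovski. Participation in auctions. \emph{Games and Economic Behavior}, 60(1):75--103, 2007.
\bibitem{glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3(1):170--174, 1952.
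\bibitem{km} V.~Krishna and J.~Morgan. An analysis of the war of attrition and the all-pay auction. \emph{Journal of Economic Theory}, 72(2):343--362, 1997.
\bibitem{mw82} P.~Milgrom and R.~Weber. A theory of auctions and competitive bidding. \emph{Econometrica}, 50(5):1089--1122, 1982.
\bibitem{mw85} P.~Milgrom and R.~Weber. Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research}, 10(4):619--632, 1985.
\bibitem{myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
\bibitem{nelson} M.~Nelson, J.~Stanick, E.~Lock, and F.~Marmolejo-Coss\'{\i}o. Reimbursement as a revenue instrument in costly clock auctions. arXiv:2611.28447, 2026.
\bibitem{oakes} D.~Oakes. Bivariate survival models induced by frailties. \emph{Journal of the American Statistical Association}, 84(406):487--493, 1989.
\end{thebibliography}

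\appendix
\section{Supplementary proofs}\label{app}

\subsection{Existence of a symmetric equilibrium}\label{app:exist}

The argument is the symmetric version of that in \citep{mw85}. Let $\mathcal A$ be the finite set of plans. The strategies form a convex, weakly compact subset of $L^2([0,1];\mathbb R^{\mathcal A})$. The ex ante payoff from $\sigma'$ against rivals who all use $\sigma$ is a finite sum of terms
\[
\int W(x)\,\sigma'_{\alpha_1}(x_1)\prod_{j\ge2}\sigma_{\alpha_j}(x_j)\,dx,
\]
with $W$ bounded. Such a term is jointly weakly continuous when $W$ is a product of bounded functions of single coordinates. Finite sums of these products are dense in $L^1$, and strategies are bounded by one, so the same holds for every bounded $W$.

The payoff is also linear in $\sigma'$. The best-response correspondence therefore has a closed graph and nonempty convex values. Any such correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point \citep{glicksberg}. A fixed point is a symmetric equilibrium, since by symmetry a bidder gains nothing from conditioning on her rivals' identities. \qed

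\subsection{The speed of sorting}\label{app:speed}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
For $\xi>0$, call a history \emph{$\xi$-interior} if it has $m\ge3$ active bidders and $a\in[\xi,1-\xi]$. The estimates in Steps~1 and~2 are uniform over these histories for each fixed $\xi$.

\paragraph{Step 1: no interior round is quiet.}
A $\xi$-interior history lies on the path of some vector of low signals whose largest coordinate is just above $a$. All earlier rounds are unpaid, so Lemma~\ref{lem:cost} bounds its price by $C\delta/\xi=o(1)$. Active bidders' values are at least $\xi\min\partial_xv>0$.

At a $\xi$-interior exit history, choose a point $z'$ in the product of the departed bidders' cells, and put
\[
e(h)=\bigl(\varepsilon\,\nu_m(a;z')\bigr)^{m-1}.
\]
All cells have width $o(1)$, so $\pi^\pm G^\pm=(1+o(1))\,e(h)$. Lemma~\ref{lem:local}(iii) gives $e(h)\le(\frac m{m-1}+o(1))c$. If the parent of $h$ were quiet, Lemma~\ref{lem:local}(i) would give
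\[
c\le\frac{\pi^-G^-}m\le\Bigl(\frac1{m-1}+o(1)\Bigr)c.
\]
This is impossible for $m\ge3$. Thus no $\xi$-interior history is quiet when $\Delta$ is small.

\paragraph{Step 2: the width of an interior cell.}
Each child of a $\xi$-interior history $h$ has $0\le V\le C\Delta$. The lower bound holds because the price is below every active bidder's value. The probability that a rival leaves at $h$ is $o(1)$. Let $h'$ be the child in which nobody has left. It is $(\xi/2)$-interior and hence is an exit history. Parts (i) and (ii) of Lemma~\ref{lem:local} give
\[
c=\Bigl(1-\frac1m\Bigr)e(h)+\frac1m\,e(h')+o(c),
\]
and therefore
\[
\Bigl|\frac{e(h)}c-1\Bigr|\le\frac1{m-1}\Bigl|\frac{e(h')}c-1\Bigr|+o(1).
\]
Use this inequality for $(\xi/2)$-interior histories. From a $\xi$-interior history it can be iterated $\lfloor\xi/(2\delta)\rfloor$ times, a number that tends to infinity. Since $e/c$ is bounded and $1/(m-1)\le1/2$, we get $e(h)/c\to1$. Equivalently,
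\begin{equation}\label{eq:speed}
\varepsilon\,\nu_m(a;z')=(1+o(1))\,c^{1/(m-1)}.
\end{equation}

\paragraph{Step 3: count the rounds.}
For small $\Delta$, the signals $z_i$ lie in distinct cells of the $z$-path. Let $i\ge2$ and $m=n-i+1$. Rounds $t_{i-1}+1,\dots,t_i$ are all $\xi$-interior for a small fixed $\xi$. Adding \eqref{eq:speed} over them gives a Riemann sum, so
\begin{equation}\label{eq:times}
c^{1/(m-1)}(t_i-t_{i-1})\longrightarrow\int_{z_{i-1}}^{z_i}\nu_m(x;z_1,\dots,z_{i-1})\,dx.
\end{equation}

For $i=1$, with $z_0=0$, we must also count the rounds with $a<\xi$, where $\xi<z_1/2$. By parts (i) and (iv) of Lemma~\ref{lem:local}, each run of unpaid quiet rounds has bounded length. At an exit history $h_j$ in this range, parts (i), (ii), and (iv) give
\[
c\le C\bigl(\varepsilon_j^{n-1}+\varepsilon_{j+1}^{n-1}+\delta\Delta\bigr).
\]
Thus $\varepsilon_j+\varepsilon_{j+1}\ge c^{1/(n-1)}/C$ for small $\Delta$. There are consequently at most $C(\xi+\delta)c^{-1/(n-1)}$ such rounds, with $C$ independent of $\xi$. Letting $\Delta\to0$ and then $\xi\to0$ proves \eqref{eq:times} for $i=1$.

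The solution of \eqref{eq:decode} is continuous in its right-hand sides, so \eqref{eq:times} gives $\hat z\to z$.
\end{proof}

\end{document}
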